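\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf Stochastic first order methods under symmetric\\ heavy-tailed noise in arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study smooth nonconvex stochastic optimization in which gradients and their noise are measured in an arbitrary norm on $\R^d$. In the Euclidean norm, symmetry of the noise is known to remove the cost of heavy tails. Other norms carry a second cost: averaging can need $d$ times more samples, even for bounded noise. We determine the extent to which symmetry removes this cost too. Suppose the noise is symmetric with expected norm at most $\sigma$. We show that, in \emph{every} norm, a gradient can be estimated to accuracy $\varepsilon$ from $\mathcal O((\sigma^2/\varepsilon^2+d)\log^2d)$ samples. The dimension thus enters additively, and a logarithmic factor is necessary. For an $L$-smooth objective with initial gap $\Delta$, this gives an $\varepsilon$-stationary point after $\mathcal O(L\Delta(\sigma^2\varepsilon^{-4}+d\varepsilon^{-2})\log^2d)$ oracle calls. We then characterize when the dimension can be eliminated entirely. A family of norms admits a dimension-free complexity bound if and only if it has uniformly finite Rademacher cotype, and the bound can then be taken polynomial in $1/\varepsilon$.
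\end{abstract}

\section{Introduction}

Stochastic gradient descent finds an $\varepsilon$-stationary point of a smooth function with $\mathcal O(\varepsilon^{-4})$ samples when the gradient noise has finite variance~\cite{GL}. If only a moment of order $p\in(1,2)$ is bounded, the exponent deteriorates to $(3p-2)/(p-1)$~\cite{Zhang}. Symmetry of the noise restores the exponent $4$~\cite{Armacki}. Vukovic and Jakovetic~\cite{VJ} gave a particularly simple mechanism for this: the medoid of five stochastic gradients is again symmetric about the true gradient, and it has finite variance.

These results are Euclidean. Many current optimizers are steepest descent methods for other norms~\cite{Bernstein,Pethick}, and there finite variance is not enough. The average of $K$ symmetric unit vectors in $\ell_1^d$ can have norm of order $\sqrt{d/K}$. For general mean-zero noise no algorithm avoids such losses. For example, when $m\times n$ matrix gradients are measured in the nuclear norm, the oracle complexity carries a factor $\min\{m,n\}$~\cite{ZL,HPS}.

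The medoid uses only distances, so it controls tails and preserves symmetry in any norm. It cannot shrink the noise in $\ell_1^d$, however (Example~\ref{ex:affine}). We ask whether some other estimator can, knowing nothing about the noise except its symmetry and its scale.

\medskip\noindent\textbf{Technical novelty and contributions.}
We give two answers. Both require only a first moment, and both allow the noise law to depend arbitrarily on the iterate.

(i) \emph{Every norm has the Euclidean rate, up to a logarithm and an additive term.} The center of a symmetric distribution on $\R^d$ can be estimated to accuracy $\rho$ from
\[
\mathcal O\big(\kappa^2\sigma^2/\rho^2+d\log^2d\big)
\]
samples, where $\kappa=\mathcal O(\log d)$ is the K-convexity constant of the norm (Theorem~\ref{thm:every}). The first term is sharp for $\ell_\infty^d$. Without symmetry, $\Omega(d\sigma^2/\rho^2)$ samples can be necessary. Theorems~\ref{thm:exp} and~\ref{thm:hp} give the resulting optimization guarantees.

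Symmetry lets us manufacture samples of pure noise. We use them to learn maps that predict the noise in an observation, and we subtract the predictions before averaging. Random averaging weights make the final error a Lipschitz function of a Gaussian vector, up to an event of small probability. Such a function can be controlled in any norm.

(ii) \emph{Dimension-free optimization is possible exactly under finite cotype.} The only obstruction is the presence of large copies of $\ell_\infty^m$ (Theorem~\ref{thm:char}). Copies of $\ell_1^m$, which are what defeats averaging, are harmless. The key is an estimator that halves the noise using a number of samples that depends only on the cotype. Like the medoid it preserves symmetry, so it can be composed with itself.

\medskip\noindent\textbf{Literature review.}
The closest optimization results are listed in Table~\ref{tab}. Zhang and Lin~\cite{ZL} treat general norms without symmetry. Their bound contains a factor $\tau^{p/(p-1)}$, where $\tau$ is a martingale type constant, and this factor is of order $d$ for $\ell_1^d$. Under symmetry, coordinatewise signs and medians~\cite{Bernstein,Puchkin} give coordinatewise guarantees, which are useful for norms adapted to a basis.

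For mean estimation in a general norm, the bound of Lugosi and Mendelson~\cite{LM} contains the expected norm of a Rademacher average of the sample. For symmetric noise this is the expected error of the sample mean. Other work treats confidence boosting in Banach spaces~\cite{Minsker}, means in smooth spaces~\cite{Whitehouse}, and Fr\'echet means in uniformly convex spaces~\cite{Bartl}. To our knowledge, neither (i) nor (ii) was previously known.

Several of our ingredients have precedents. Learning the noise law in order to estimate a center of symmetry is the idea of adaptive estimation~\cite{Stone}, and Gaussian smoothing is used for high-dimensional location estimation in~\cite{GLP}. Lemma~\ref{lem:dual} is trace duality in the manner of~\cite{FT,DNTT}. Lemma~\ref{lem:denoise} is the basic inequality of norm-penalized denoising~\cite{BTR}. Lemma~\ref{lem:learn} uses matrix exponentiated gradient updates~\cite{TRW}. The potentials in Theorem~\ref{thm:cotype} resemble Pisier's renorming construction~\cite{Pisier75}.

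\begin{table}[h]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Result & Gradient norm & Noise & Oracle calls\\
\midrule
R-SGD-Mini~\cite{VJ} & Euclidean & symmetric, moment $p>1$ & $\varepsilon^{-4}$\\
Zhang and Lin~\cite{ZL} & any & mean zero, moment $p>1$ & $\tau^{p/(p-1)}\varepsilon^{-(3p-2)/(p-1)}$\\
Theorem~\ref{thm:exp} & any & symmetric, first moment & $(\varepsilon^{-4}+d\varepsilon^{-2})\log^2d$\\
Theorem~\ref{thm:char} & finite cotype & symmetric, first moment & $\mathrm{poly}(1/\varepsilon)$, free of $d$\\
\bottomrule
\end{tabular}
\caption{Upper bounds for reaching an $\varepsilon$-stationary point, with $L$, $\Delta$ and $\sigma$ fixed.}\label{tab}
\end{table}

\noindent\textbf{Paper organization.}
Section~\ref{sec:model} sets up the model and the algorithms. Section~\ref{sec:inter} analyzes the estimators, and Section~\ref{sec:main} proves the optimization results. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} concludes. The classical facts (F1)--(F5) that we use are stated in the Appendix.

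\medskip\noindent\textbf{Notation.}
Throughout, $X=(\R^d,\|\cdot\|)$ is a normed space with $d\ge2$, the dual norm is $\|\cdot\|_*$, and $|\cdot|$ is the Euclidean norm. For $A\succ0$ we put $|x|_A=|A^{-1/2}x|$. The letter $G$ denotes a standard Gaussian vector in $\R^d$, independent of everything else. For $A\succeq0$,
\[
\ell(A)=\big(\E_G\|A^{1/2}G\|^2\big)^{1/2}.
\]
By Jensen's inequality, $\ell$ is monotone in the semidefinite order. The letters $c,C,C_1,\dots$ denote positive absolute constants, and $C$ may change from line to line.

\section{Problem model and proposed algorithm}\label{sec:model}

We seek a stationary point of $F(x)=\E_\xi f(x,\xi)$ on $\R^d$, starting from $x^0=0$. Gradients are measured in $\|\cdot\|$ and steps in $\|\cdot\|_*$.

\begin{assumption}\label{as:F}
$F(0)-\inf F\le\Delta$, and $\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|_*$ for all $x,y$.
\end{assumption}

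\begin{assumption}\label{as:noise}
An oracle call at $x$ returns $\nabla F(x)+\nu(x,\xi)$ for a fresh sample $\xi$. For every $x$, the vectors $\nu(x,\xi)$ and $-\nu(x,\xi)$ have the same law, and $\E\|\nu(x,\xi)\|\le\sigma$.
\end{assumption}

Let $N_X(L,\Delta,\sigma,\varepsilon)$ be the least number of oracle calls with which some randomized algorithm outputs $\hat x$ satisfying $\E\|\nabla F(\hat x)\|\le\varepsilon$ on every such instance. The algorithm knows the norm and the four parameters. We count only oracle calls, and we make no claim about arithmetic cost.

At a fixed iterate we face a location problem. We observe independent copies of
\begin{equation}\label{eq:loc}
Z=\theta+\nu,\qquad \nu\overset{d}{=}-\nu,\qquad \E\|\nu\|\le\sigma,
\end{equation}
where both $\theta$ and the law of $\nu$ are unknown. Call a randomized estimator $\hat\theta$ \emph{$\rho$-accurate} if $P\{\|\hat\theta-\theta\|\le\rho\}\ge3/4$ in every instance of~\eqref{eq:loc}. Algorithm~\ref{alg:sd} turns any such estimator into an optimization method.

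\begin{algorithm}[h]
\caption{Steepest descent with an estimated center}\label{alg:sd}
\begin{algorithmic}[1]
\REQUIRE step size $\alpha$, accuracy $\rho$, horizon $T$
\FOR{$t=0,\dots,T-1$}
\STATE Obtain $g^t$ by applying a $\rho$-accurate estimator to fresh stochastic gradients at $x^t$
\STATE Choose $p^t$ with $\|p^t\|_*\le1$ and $\langle g^t,p^t\rangle=\|g^t\|$, and set $x^{t+1}=x^t-\alpha p^t$
\ENDFOR
\RETURN one of $x^0,\dots,x^{T-1}$, chosen uniformly at random
\end{algorithmic}
\end{algorithm}

We now describe the estimator for a general norm. The \emph{medoid} of $z_1,\dots,z_M$ is the point $z_j$ that minimizes $\sum_i\|z_i-z_j\|$, with ties resolved by the smallest index. Let $Z',Z''$ be the medoids of two fresh groups of five observations. We call $(Z'+Z'')/2$ a \emph{signal sample} and $(Z'-Z'')/2$ a \emph{noise sample}. Each sample is built from its own ten observations.

Put $s=42\sigma$. By Lemma~\ref{lem:medoid} below, a signal sample has the form $\theta+v$ with
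\begin{equation}\label{eq:v}
v\overset d=-v,\qquad \E\|v\|^2\le s^2,
\end{equation}
and a noise sample has exactly the law of $v$. Let $\Sigma$ be the John matrix of the norm, as in (F1).

\begin{algorithm}[h]
\caption{Denoise and average}\label{alg:da}
\begin{algorithmic}[1]
\REQUIRE batch sizes $n_0,\dots,n_J$
\STATE Set $\theta_0=0$ and $B_0=100ds^2\Sigma$
\FOR{$j=0,\dots,J$}
\IF{$j=0$}
\STATE Set $\bar\phi_i=0$ for all $i\le n_0$
\ELSE
\STATE From $A_j$ and $n_j$ noise samples, compute maps $\phi_1,\dots,\phi_{n_j}$ and a matrix $B_j$ by Lemma~\ref{lem:learn}
\STATE Set $\bar\phi_i(y)=\E_G\,\phi_i(y+A_j^{1/2}G)$
\ENDIF
\STATE Draw signal samples $Y_1,\dots,Y_{n_j}$ and independent weights $w_i$ uniform on $[0,1]$
\STATE Set $\theta_{j+1}=\sum_iw_i\big(Y_i-\bar\phi_i(Y_i-\theta_j)\big)\big/\sum_iw_i$ and $A_{j+1}=48^2B_j$
\ENDFOR
\RETURN $\theta_{J+1}$
\end{algorithmic}
\end{algorithm}

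The vector $\bar\phi_i(Y_i-\theta_j)$ is a prediction of the noise in $Y_i$. The matrix $A_{j+1}/n_j$ plays the role of an error covariance for $\theta_{j+1}$.

\section{Intermediate results}\label{sec:inter}

\subsection{The medoid in a general norm}

We first restate the argument of~\cite{VJ} in the form that we need.

\begin{lemma}\label{lem:medoid}
If at least $3M/5$ of the points $z_1,\dots,z_M$ lie within distance $r$ of $\theta$, their medoid lies within $11r$ of $\theta$. Under~\eqref{eq:loc}, the medoid of five observations equals $\theta+\nu^\star$, where $\nu^\star$ is symmetric and $\E\|\nu^\star\|^2\le(42\sigma)^2$.
\end{lemma}

\begin{proof}
Let $\gamma\ge3/5$ be the fraction of points within $r$ of $\theta$, and let $z_k$ be one of them. Let $z^\star$ be the medoid and $u=\|z^\star-\theta\|$. The difference $\|z_i-z^\star\|-\|z_i-z_k\|$ is at least $u-3r$ for the close points, and at least $-(u+r)$ for the others. These differences have nonpositive sum. Hence $(2\gamma-1)u\le(2\gamma+1)r$, which gives $u\le11r$.

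The selected index is unchanged by translating or negating all the points, so $\nu^\star$ is symmetric. If $\|\nu^\star\|>11r$, at least three of the five noises exceed $r$ in norm. This has probability at most $10(\sigma/r)^3$. Therefore
\[
\E\|\nu^\star\|^2\le121\int_0^\infty2r\min\{1,10(\sigma/r)^3\}\,dr=363\cdot10^{2/3}\sigma^2\le(42\sigma)^2.\qedhere
\]
\end{proof}

\subsection{Learning to predict the noise}

The K-convexity constant $\kappa=\kappa(X)$ is, for our purposes, the least number such that every square integrable map $\psi:\R^d\to\R^d$ satisfies
\begin{equation}\label{eq:kappa}
\E\|WG\|_*^2\le\kappa^2\,\E\|\psi(G)\|_*^2,\qquad\text{where } W=\E[\psi(G)G^\top].
\end{equation}
It is unchanged by a linear change of coordinates in $X$, and $1\le\kappa\le C\log d$ by (F2).

In the next two lemmas we write $\ell_0=\ell(I)$ and
\[
\mathcal W=\big\{\Gamma\succeq0:\ \tr\Gamma\le1,\ \ \E\|\Gamma G\|_*^2\le\kappa^2/\ell_0^2\big\}.
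\]
This set is compact and convex, and it contains a positive multiple of $I$. The first lemma reduces the control of $\ell(B)$ to linear inequalities in $B$.

\begin{lemma}\label{lem:dual}
For every $B\succeq0$ we have $\ell(B)^2\le\ell_0^2\max_{\Gamma\in\mathcal W}\tr(\Gamma B)$.
\end{lemma}

\begin{proof}
By duality there is $\psi$ with $\E\|\psi(G)\|_*^2\le1$ and
\[
\ell(B)=\E\langle\psi(G),B^{1/2}G\rangle=\tr(B^{1/2}W^\top),
\]
where $W$ is as in~\eqref{eq:kappa}. Write $W=\Gamma_0O$ with $\Gamma_0\succeq0$ and $O$ orthogonal. Then $\Gamma_0G$ has the law of $WG$, so $\E\|\Gamma_0G\|_*^2\le\kappa^2$. Also $\tr\Gamma_0=\E\langle\psi(G),OG\rangle\le\ell_0$. Thus $\Gamma=\Gamma_0/\ell_0$ belongs to $\mathcal W$. By the Cauchy--Schwarz inequality,
\[
\ell(B)^2=\big(\tr(\Gamma_0^{1/2}B^{1/2}\,O^\top\Gamma_0^{1/2})\big)^2\le\tr(\Gamma_0B)\tr\Gamma_0\le\ell_0^2\tr(\Gamma B).\qedhere
\]
\end{proof}

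Each of these linear inequalities can be met by a suitable denoiser. Fix $\beta=10^{-5}$. Since
\[
\E\big[|G|^2\mathbf 1\{|G|>R\}\big]\le8e^{-R^2/8}\,\E e^{|G|^2/4}=8e^{-R^2/8}2^{d/2},
\]
we can choose $R=C\sqrt d$ so that the left side is at most $\beta/4$. Put $b=2R^2+2d$ and $\mu=\kappa/(\ell_0s)$. For positive definite $\Gamma\in\mathcal W$, define
\begin{align*}
\phi_\Gamma(y)&=\argmin_{x:\ |y-x|\le R}\big\{(y-x)^\top\Gamma(y-x)+\mu\|x\|^2\big\},\\
S_\Gamma(v)&=\E_G\big[(v-\phi_\Gamma(v+G))(v-\phi_\Gamma(v+G))^\top\big].
\end{align*}
The minimizer is unique, so $\phi_\Gamma$ is odd and continuous.

\begin{lemma}\label{lem:denoise}
For every $v\in\R^d$ we have $0\preceq S_\Gamma(v)\preceq bI$ and
\[
\tr\big(\Gamma S_\Gamma(v)\big)\le\frac{2\kappa}{\ell_0}\Big(s+\frac{\|v\|^2}{s}\Big)+\beta .
\]
\end{lemma}

\begin{proof}
Let $x=\phi_\Gamma(v+G)$ and $z=v-x$. The constraint gives $|z|\le R+|G|$, and so $\tr S_\Gamma(v)\le b$.

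If $|G|\le R$, the point $v$ is feasible. Comparing its objective value with that of $x$ gives
\[
(G+z)^\top\Gamma(G+z)+\mu\|x\|^2\le G^\top\Gamma G+\mu\|v\|^2.
\]
Consequently
\[
z^\top\Gamma z\le2\|\Gamma G\|_*(\|v\|+\|x\|)+\mu\|v\|^2-\mu\|x\|^2\le\frac2\mu\|\Gamma G\|_*^2+2\mu\|v\|^2 .
\]
If $|G|>R$, then $z^\top\Gamma z\le|z|^2\le4|G|^2$. Take expectations and use the definitions of $\mathcal W$, $\mu$ and $R$.
\end{proof}

We need the inequalities for all $\Gamma\in\mathcal W$ at once. This is achieved by choosing $\Gamma$ online.

\begin{lemma}\label{lem:learn}
Let $A\succ0$ and $n\ge C_1d\log d$. Let $V_1,\dots,V_n,v_1,\dots,v_n$ be i.i.d.\ and satisfy~\eqref{eq:v}. From $A$, $s$ and $V_1,\dots,V_n$ one can compute a matrix $B\succ0$ and odd continuous maps $\phi_1,\dots,\phi_n$, with each $\phi_i(y)-y$ bounded, that have the following properties. Write
\[
S_i(v)=\E_G\big[(v-\phi_i(v+A^{1/2}G))(v-\phi_i(v+A^{1/2}G))^\top\big].
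\]
\begin{enumerate}
\item[(a)] $\E\,\ell(B)^2\le10^{-4}\ell(A)^2+24\kappa s\,\ell(A)$.
\item[(b)] With probability at least $1-d/n$, we have $\frac1n\sum_iS_i(v_i)\preceq B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply all vectors by $A^{-1/2}$ and replace the norm by $\|A^{1/2}\cdot\|$. This preserves $\kappa$, $s$ and both claims, so we may assume $A=I$. Since $b\le Cd$, a large enough $C_1$ ensures that $2b\log n\le\beta n$ and $1+\log d\le\log n$.

Let $D(P,Q)=\tr(P\log P-P\log Q-P+Q)\ge0$ be the Bregman divergence of the matrix entropy. Starting from $\widetilde\Gamma_1=I/d$, define
\[
\Gamma_i=\argmin_{\Gamma\in\mathcal W}D(\Gamma,\widetilde\Gamma_i),\qquad Q_i=S_{\Gamma_i}(V_i),\qquad \widetilde\Gamma_{i+1}=\exp(\log\Gamma_i+Q_i/b).
\]
Each $\Gamma_i$ is positive definite, because at a singular matrix the objective has slope $-\infty$ towards any positive definite point of $\mathcal W$. We output
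\[
\phi_i=\phi_{\Gamma_i},\qquad B=\frac3n\sum_{i=1}^nQ_i+\beta I .
\]

(a) Fix $\Gamma\in\mathcal W$. First order optimality of $\Gamma_i$ gives $D(\Gamma,\Gamma_i)\le D(\Gamma,\widetilde\Gamma_i)$. By the Golden--Thompson inequality (F4) and the bound $e^{Q_i/b}\preceq I+2Q_i/b$,
\[
D(\Gamma,\widetilde\Gamma_{i+1})-D(\Gamma,\Gamma_i)=\tr\widetilde\Gamma_{i+1}-\tr\Gamma_i-\frac{\tr(\Gamma Q_i)}b\le\frac{2\tr(\Gamma_iQ_i)-\tr(\Gamma Q_i)}b .
\]
Sum over $i$ and use $D(\Gamma,I/d)\le1+\log d$. This yields
\[
\sum_i\tr(\Gamma Q_i)\le2\sum_i\tr(\Gamma_iQ_i)+\beta n/2\qquad\text{for all }\Gamma\in\mathcal W .
\]
The matrix $\Gamma_i$ is independent of $V_i$, so Lemma~\ref{lem:denoise} gives $\E\tr(\Gamma_iQ_i)\le4\kappa s/\ell_0+\beta$. Hence $\E\max_{\Gamma\in\mathcal W}\tr(\Gamma B)\le24\kappa s/\ell_0+9\beta$, and Lemma~\ref{lem:dual} proves (a).

(b) Let $Q_i'=S_{\Gamma_i}(v_i)$. Given all samples of index below $i$, the matrices $Q_i$ and $Q'_i$ are independent, have the same mean, and lie between $0$ and $bI$. Apply the second inequality of (F4) to $Q_i'/b$ with $\lambda=1/2$, and then to $Q_i/b$ with $\lambda=-3/2$. Since $e^{1/2}+e^{-3/2}-2<0$, induction on $i$ gives
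\[
\E\tr\exp\Big(\frac1{2b}\sum_{i=1}^n(Q_i'-3Q_i)\Big)\le d .
\]
By Markov's inequality, with probability at least $1-d/n$ we have $\sum_iQ_i'\preceq3\sum_iQ_i+2b(\log n)I\preceq nB$.
\end{proof}

\subsection{Estimating the center in every norm}

\begin{theorem}\label{thm:every}
For every norm on $\R^d$ and all $\sigma,\rho>0$, the batch sizes can be chosen so that Algorithm~\ref{alg:da} is $\rho$-accurate and uses at most
\[
C\Big(\frac{\kappa^2\sigma^2}{\rho^2}+d\log^2d\Big)
\]
observations.
\end{theorem}

\begin{proof}
Let $C_2\ge C_1$ be a large constant, fixed at the end. Take $n_j=\lceil C_2d\log d\rceil$ for $j\le J_0:=\lceil2\log_2d\rceil$, and $n_j=2n_{j-1}$ afterwards. Let $J$ be the first index $j\ge J_0$ with $n_j\ge C_2\kappa^2s^2/\rho^2$. The algorithm uses at most $20\sum_jn_j$ observations, which is within the stated bound. Moreover,
\begin{equation}\label{eq:sum}
\sum_{j=0}^J\frac d{n_j}\le\frac{C}{C_2}.
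\end{equation}
Here and in the rest of the proof, $C$ does not depend on $C_2$.

\emph{Step 1: the matrices shrink.} By (F1), $\ell(\Sigma)^2\le d$, and so $\ell(A_1)^2\le Cd^2s^2$. Since $48^2\cdot10^{-4}\le1/4$, Lemma~\ref{lem:learn}(a) gives, for $j\ge1$,
\[
\E[\ell(A_{j+1})^2\mid A_j]\le\tfrac14\ell(A_j)^2+C\kappa s\,\ell(A_j)\le\tfrac12\ell(A_j)^2+C\kappa^2s^2 .
\]
As $2^J\ge d^2$, it follows that
\begin{equation}\label{eq:shrink}
\E\,\ell(A_{J+1})^2\le C\kappa^2s^2 .
\end{equation}

\emph{Step 2: conditioning.} We suppress the round index on samples and maps. Write $Y_i=\theta+v_i$. By symmetry we may realize $v_i=\eta_iu_i$, where the $u_i$ are i.i.d.\ copies of $v$ and the $\eta_i$ are independent uniform signs.

Let $\mathcal F$ be generated by the noise samples and the $u_i$ of all rounds. All the $A_j$, $B_j$ and $\phi_i$ are $\mathcal F$-measurable. The signed weights $\omega_i=\eta_iw_i$ are i.i.d.\ uniform on $[-1,1]$ and independent of $\mathcal F$.

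In round $0$ put $S_i(v)=vv^\top$. In every round $S_i$ is even, since $\phi_i$ is odd. Hence the event
\[
\mathcal G=\Big\{\frac1{n_j}\sum_iS_i(v_i)\preceq B_j\ \text{ in every round }j\Big\}
\]
belongs to $\mathcal F$. We have $vv^\top\preceq d\|v\|^2\Sigma$, so round $0$ fails with probability at most $1/100$ by Markov's inequality. Lemma~\ref{lem:learn}(b) and~\eqref{eq:sum} then give
\begin{equation}\label{eq:good}
P(\mathcal G^c)\le1/100+C/C_2 .
\end{equation}
In Steps 3 and 4 we condition on $\mathcal F$ and assume that $\mathcal G$ holds.

\emph{Step 3: one round is Lipschitz.} Fix a round $j$ and write $n=n_j$. Put $h_j=\theta_j-\theta$ and $r_i(v,h)=v-\bar\phi_i(v-h)$. Then
\begin{equation}\label{eq:rec}
h_{j+1}=\frac{U(\omega,h_j)}{\sum_i|\omega_i|},\qquad U(\omega,h)=\sum_i\big(\omega_i^+r_i(u_i,h)+\omega_i^-r_i(-u_i,h)\big),
\end{equation}
where $\omega_i^\pm$ are the positive and negative parts of $\omega_i$. Note that $U(-\omega,-h)=-U(\omega,h)$.

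Suppose $j\ge1$. Shifting the Gaussian gives
\[
r_i(v,h)=\E_G\big[(v-\phi_i(v+A_j^{1/2}G))\,\Lambda_y\big],\qquad y=A_j^{-1/2}h,\qquad \Lambda_y=e^{-\langle y,G\rangle-|y|^2/2}.
\]
For $|y|\le1$ and a unit vector $z$, direct computation gives
\[
\E\Lambda_y^2=e^{|y|^2}\le4,\qquad \E\langle z,\nabla_y\Lambda_y\rangle^2=e^{|y|^2}(1+\langle z,y\rangle^2)\le9 .
\]
Take any $a$ with $a^\top B_ja\le1$, and let $c_i=(a^\top S_i(u_i)a)^{1/2}$. For $h,h'$ in the unit ball of $|\cdot|_{A_j}$, the Cauchy--Schwarz inequality gives
\[
|\langle a,r_i(\pm u_i,h)\rangle|\le2c_i,\qquad |\langle a,r_i(\pm u_i,h)-r_i(\pm u_i,h')\rangle|\le3c_i|h-h'|_{A_j}.
\]
On $\mathcal G$ we have $\sum_ic_i^2\le n$, and hence $\sum_ic_i\le n$. Taking the supremum over $a$, we obtain for $\omega,\omega'\in[-1,1]^n$
\[
|U(\omega,h)|_{B_j}\le2n,\qquad |U(\omega,h)-U(\omega',h')|_{B_j}\le2\sqrt n\,|\omega-\omega'|+3n|h-h'|_{A_j}.
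\]

Define $\Psi_j(\omega,h)=U(\omega,h)/\max\{\sum_i|\omega_i|,\,n/4\}$. The reciprocal of the denominator is at most $4/n$ and is $16n^{-3/2}$-Lipschitz. So $\Psi_j$ has Lipschitz constants $40/\sqrt n$ in $\omega$ and $12$ in $h$, as a map into $|\cdot|_{B_j}$. Since $A_{j+1}=48^2B_j$,
\begin{equation}\label{eq:lip}
|\Psi_j(\omega,h)-\Psi_j(\omega',h')|_{A_{j+1}}\le\frac{|\omega-\omega'|}{\sqrt{n_j}}+\frac14|h-h'|_{A_j}.
\end{equation}
In round $0$ we have $r_i(v,h)=v$. The same computation shows that $\Psi_0$ depends only on $\omega$ and satisfies~\eqref{eq:lip} without the last term.

\emph{Step 4: the error is a Lipschitz image of a Gaussian vector.} Let $\omega^j$ be the vector of signed weights in round $j$. Let $\Pi_j$ be the radial projection onto the unit ball of $|\cdot|_{A_j}$. It is odd and $1$-Lipschitz in that norm. For the analysis only, define
\[
\tilde h_1=\Psi_0(\omega^0),\qquad \tilde h_{j+1}=\Psi_j(\omega^j,\Pi_j\tilde h_j).
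\]

Realize each signed weight as $\operatorname{erf}(\gamma_i/\sqrt2)$ with $\gamma_i$ standard normal. This function is odd and $1$-Lipschitz. Thus $\tilde h_{j+1}$ is an odd function of the standard Gaussian vector $\gamma$ formed from all rounds. By~\eqref{eq:lip}, induction and $n_j\le2n_{j-1}$, it is $2/\sqrt{n_j}$-Lipschitz as a map into $|\cdot|_{A_{j+1}}$.

It therefore has mean zero, and its Jacobian $\mathcal J$ satisfies $\mathcal J\mathcal J^\top\preceq4A_{j+1}/n_j$ almost everywhere. Applying (F3) to the squares of the two norms gives
\begin{equation}\label{eq:mom}
\E\big[\|\tilde h_{j+1}\|^2\mid\mathcal F\big]\le\frac{\pi^2\ell(A_{j+1})^2}{n_j},\qquad \E\big[|\tilde h_{j+1}|_{A_{j+1}}^2\mid\mathcal F\big]\le\frac{\pi^2d}{n_j}.
\end{equation}

\emph{Step 5: conclusion.} By~\eqref{eq:rec}, we have $h_{J+1}=\tilde h_{J+1}$ unless, in some round $j$, either $\sum_iw_i<n_j/4$ or $|\tilde h_{j+1}|_{A_{j+1}}>1$. The first event has probability at most $4/(3n_j)$ by Chebyshev's inequality. On $\mathcal G$, the second has conditional probability at most $\pi^2d/n_j$ by~\eqref{eq:mom}. Combining~\eqref{eq:sum}, \eqref{eq:shrink}, \eqref{eq:good} and~\eqref{eq:mom},
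\[
P\{\|h_{J+1}\|>\rho\}\le\frac1{100}+\frac C{C_2}+\frac{C\kappa^2s^2}{n_J\rho^2}\le\frac1{100}+\frac{2C}{C_2}.
\]
This is at most $1/4$ when $C_2$ is large enough.
\end{proof}

\subsection{Estimating the center under finite cotype}

A normed space has \emph{cotype $q<\infty$ with constant $K_q$} if
\[
\Big(\sum_j\|x_j\|^q\Big)^{1/q}\le K_q\,\E\Big\|\sum_j\eta_jx_j\Big\|
\]
for all finite sequences $(x_j)$, where the $\eta_j$ are independent uniform signs. By H\"older's inequality, the integer $k=\lceil(4K_q)^q\rceil$ then satisfies
\begin{equation}\label{eq:Pk}
\E\Big\|\sum_{j=1}^k\eta_jx_j\Big\|\ge\frac4k\sum_{j=1}^k\|x_j\|\qquad\text{for all }x_1,\dots,x_k. \tag{$\mathrm P_k$}
\end{equation}

\begin{theorem}\label{thm:cotype}
Suppose that $X$ satisfies~\eqref{eq:Pk}. There is an odd, translation equivariant Borel map $H:X^{2^k}\to X$ such that, under~\eqref{eq:loc},
\[
\E\|H(Z_1,\dots,Z_{2^k})-\theta\|\le\tfrac12\,\E\|\nu\| .
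\]
Consequently, there is a $\rho$-accurate estimator that uses at most $(1+8\sigma/\rho)^k$ observations.
\end{theorem}

\begin{proof}
Index the observations by $\eta\in\{-1,1\}^k$. For an array $z=(z_\eta)$ of vectors, put
\[
[z]=2^{-k}\sum_\eta\|z_\eta\|,\qquad \chi_jz=(\eta_jz_\eta)_\eta .
\]
We identify a vector with the corresponding constant array. For $0\le j\le k$, define
\[
\Phi_j(z)=\inf_{x_1,\dots,x_j\in X}\Big\{\Big[z+\sum_{i\le j}\chi_ix_i\Big]-\frac4k\sum_{i\le j}\|x_i\|\Big\}.
\]
By~\eqref{eq:Pk} and the triangle inequality, $-[z]\le\Phi_j(z)\le[z]$. Each $\Phi_j$ is $1$-Lipschitz for $[\cdot]$. Choosing $x_j=-x$ in the infimum shows that, for $j\ge1$ and every $x\in X$,
\begin{equation}\label{eq:bell}
\Phi_j(\chi_jz)\le\Phi_{j-1}(\chi_j(z-x))-\frac4k\|x\| .
\end{equation}

In particular, the function $x\mapsto\Phi_{j-1}(\chi_j(z-x))$ is continuous and coercive, locally uniformly in $z$. Let $H_j(z)$ be its lexicographically smallest minimizer. This defines a Borel map with $H_j(z+x)=H_j(z)+x$.

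Apply~\eqref{eq:bell} to the noise array $\boldsymbol\nu=(Z_\eta-\theta)$ with $x=H_j(\boldsymbol\nu)$. The minimizer does at least as well as $x=0$, so
\[
\frac4k\|H_j(\boldsymbol\nu)\|\le\Phi_{j-1}(\chi_j\boldsymbol\nu)-\Phi_j(\chi_j\boldsymbol\nu).
\]
By symmetry and independence, $\chi_j\boldsymbol\nu$ has the law of $\boldsymbol\nu$. The expectations therefore telescope:
\[
\frac4k\sum_{j=1}^k\E\|H_j(\boldsymbol\nu)\|\le\E\Phi_0(\boldsymbol\nu)-\E\Phi_k(\boldsymbol\nu)\le2\,\E\|\nu\| .
\]
The map $H(z)=\frac1{2k}\sum_j(H_j(z)-H_j(-z))$ is odd and translation equivariant, and it satisfies the claimed bound.

The output of $H$ again obeys~\eqref{eq:loc}, now with $\sigma/2$ in place of $\sigma$. Composing $H$ along a tree of depth $r$ thus uses $2^{kr}$ observations and has expected error at most $2^{-r}\sigma$. Take the least $r\ge0$ with $2^r\ge4\sigma/\rho$ and apply Markov's inequality.
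\end{proof}

\section{Main results}\label{sec:main}

Subsections~\ref{sub:exp} and~\ref{sub:hp} give guarantees that hold in every norm. Subsection~\ref{sub:char} identifies the norms in which the dimension can be removed.

\subsection{Convergence to stationarity in expectation}\label{sub:exp}

\begin{theorem}\label{thm:exp}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold. With $\alpha=\varepsilon/(4L)$, $\rho=\varepsilon/8$ and $T=\lceil32L\Delta/\varepsilon^2\rceil$, Algorithm~\ref{alg:sd} satisfies $\frac1T\sum_{t<T}\E\|\nabla F(x^t)\|\le\varepsilon$. In particular, for every norm on $\R^d$ and $\varepsilon^2\le L\Delta$,
\[
N_X(L,\Delta,\sigma,\varepsilon)\le C\Big(\kappa^2\,\frac{L\Delta\sigma^2}{\varepsilon^4}+d\log^2d\ \frac{L\Delta}{\varepsilon^2}\Big),\qquad \kappa\le C\log d .
\]
\end{theorem}

The first term is the Euclidean finite-variance bound multiplied by $\kappa^2$. The second does not involve the noise. Once $\varepsilon\le\sigma/\sqrt d$, the whole bound is within a factor $\mathcal O(\log^2d)$ of the Euclidean one, whatever the norm. We now give the proof.

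\begin{proof}
If $\|g^t-\nabla F(x^t)\|\le\rho$, then
\[
\langle\nabla F(x^t),p^t\rangle\ge\|g^t\|-\rho\ge\|\nabla F(x^t)\|-2\rho .
\]
In all cases the inner product is at least $-\|\nabla F(x^t)\|$. The first case has conditional probability at least $3/4$, so
\[
\E[\langle\nabla F(x^t),p^t\rangle\mid x^t]\ge\tfrac12\|\nabla F(x^t)\|-2\rho .
\]
Smoothness gives $F(x^{t+1})\le F(x^t)-\alpha\langle\nabla F(x^t),p^t\rangle+L\alpha^2/2$. Taking expectations and summing,
\[
\frac1T\sum_{t<T}\E\|\nabla F(x^t)\|\le\frac{2\Delta}{\alpha T}+L\alpha+4\rho\le\varepsilon .
\]
The bound on $N_X$ follows from Theorem~\ref{thm:every}.
\end{proof}

\begin{remark}
The symmetrization of~\cite{Armacki,VJ} applies unchanged. Suppose the noise is asymmetric, its law does not depend on $x$, and $\nabla F(y)$ is known at one point $y$. Then $\nabla f(x,\xi)-\nabla f(y,\xi')+\nabla F(y)$ satisfies Assumption~\ref{as:noise} with $2\sigma$ in place of $\sigma$. All our upper bounds extend to this setting.
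\end{remark}

\subsection{Convergence with high probability}\label{sub:hp}

\begin{theorem}\label{thm:hp}
Let Assumptions~\ref{as:F} and~\ref{as:noise} hold. Let $\delta\in(0,1/2)$ and $T=\lfloor8L\Delta/\varepsilon^2\rfloor+1$. With probability at least $1-\delta$, a point with $\|\nabla F(x)\|\le\varepsilon$ can be found using at most
\[
C\,T\log(T/\delta)\,\big(\kappa^2\sigma^2/\varepsilon^2+d\log^2d\big)
\]
oracle calls.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:sd} with $\alpha=\varepsilon/(2L)$ and two changes. Let $g^t$ be the medoid of $M=\lceil23\log(T/\delta)\rceil$ independent $(\varepsilon/44)$-accurate estimates. Stop and return $x^t$ as soon as $\|g^t\|\le3\varepsilon/4$.

By Hoeffding's inequality, the probability that fewer than $3M/5$ of the estimates in a given iteration are accurate is at most $e^{-0.045M}\le\delta/T$. By Lemma~\ref{lem:medoid}, with probability at least $1-\delta$ we have $\|g^t-\nabla F(x^t)\|\le\varepsilon/4$ in every iteration.

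On this event a returned point is $\varepsilon$-stationary. Each iteration that does not stop has $\langle\nabla F(x^t),p^t\rangle\ge\varepsilon/2$, so it decreases $F$ by at least $\varepsilon^2/(8L)$. This cannot happen $T$ times.
\end{proof}

\subsection{Characterization of dimension-free complexity}\label{sub:char}

We say that $X$ \emph{contains $\ell_\infty^m$} if there is a linear map $U:\R^m\to X$ with $\frac12|z|_\infty\le\|Uz\|\le|z|_\infty$ for all $z$.

\begin{theorem}\label{thm:char}
For a family $\mathcal X$ of finite-dimensional normed spaces, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_{X\in\mathcal X}N_X(L,\Delta,\sigma,\varepsilon)<\infty$ for all $L,\Delta,\sigma,\varepsilon>0$.
\item[(b)] There is $k$ such that $N_X(L,\Delta,\sigma,\varepsilon)\le\lceil32L\Delta/\varepsilon^2\rceil(1+64\sigma/\varepsilon)^k$ for all $X\in\mathcal X$ and all parameters.
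\item[(c)] There is $m$ such that no $X\in\mathcal X$ contains $\ell_\infty^m$.
\item[(d)] There are $q,K_q<\infty$ such that every $X\in\mathcal X$ has cotype $q$ with constant $K_q$.
\end{enumerate}
\end{theorem}

Thus a family of norms has either no dimension-free guarantee at all or a polynomial one. The necessity of (c) rests on the following lower bound, which holds already for convex quadratics with bounded, state-independent noise.

\begin{lemma}\label{lem:lower}
If $X$ contains $\ell_\infty^m$ with $m\ge4$, and $\varepsilon\le\min\{\sigma,\sqrt{L\Delta}\}/34$, then $N_X(L,\Delta,\sigma,\varepsilon)\ge c\,\sigma^2\varepsilon^{-2}\log m$.
\end{lemma}

\begin{proof}
Let $a=17\varepsilon$. Let $p(u)=\frac2\sigma\cos^2(\pi u/\sigma)\mathbf 1\{|u|\le\sigma/2\}$, and put $p_\pm=p(\cdot\mp a)$ and $\bar p=(p_++p_-)/2$. Then
\[
\mathrm{KL}(p_+\|\bar p)\le\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le4a^2\int\big((\sqrt p)'\big)^2=\frac{4\pi^2a^2}{\sigma^2}.
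\]

In instance $j\in\{1,\dots,m\}$, let $\xi\in\R^m$ have independent coordinates. The $j$-th has density $p_+$ and the others have density $\bar p$. Set
\[
f(x,\xi)=\tfrac L2|U^\top x|^2-\langle\xi,U^\top x\rangle,\qquad\text{so that}\qquad \nabla F_j(x)=U(LU^\top x-ae_j).
\]
We have $|U^\top x|_\infty\le\|x\|_*$, and the initial gap is at most $a^2/(2L)\le\Delta$. So Assumption~\ref{as:F} holds. The noise $-U(\xi-ae_j)$ is symmetric and has norm at most $\sigma/2+a\le\sigma$. So Assumption~\ref{as:noise} holds.

Consider an algorithm that makes $N$ calls and achieves $\E\|\nabla F_j(\hat x)\|\le\varepsilon$ for each $j$. With probability at least $3/4$,
\[
|LU^\top\hat x-ae_j|_\infty\le8\varepsilon<a/2,
\]
and then $\hat x$ determines $j$. The output is a function of $\xi_1,\dots,\xi_N$ and the random seed. Take $j$ uniform. Comparison with the product law in which every coordinate has density $\bar p$ bounds the mutual information between $j$ and these samples by $4\pi^2Na^2/\sigma^2$. Fano's inequality gives
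\[
4\pi^2Na^2/\sigma^2\ge\tfrac34\log m-\log2\ge\tfrac14\log m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Theorems~\ref{thm:cotype} and~\ref{thm:exp} show that (d) implies (b). Clearly (b) implies (a), and Lemma~\ref{lem:lower} shows that (a) implies (c). That (c) implies (d) is the Maurey--Pisier theorem for families. We derive it from the version (F5) for a single space.

Assume (c). We claim that a single $k$ makes~\eqref{eq:Pk} hold throughout $\mathcal X$. Otherwise, for each $k$ some $X_k\in\mathcal X$ has $k$ vectors of average norm $1$ with $\E\|\sum_i\eta_ix_i\|<4$. For $r\le k$, the $r$ longest of them have average norm at least $1$. By Jensen's inequality, their Rademacher average and their individual norms are at most $4$.

A nontrivial ultraproduct of the $X_k$ thus contains such an $r$-tuple for every $r$, so it has no finite cotype. By (F5) it contains a copy of $\ell_\infty^m$ with distortion $3/2$. Some $X_k$ then contains a copy with distortion $2$, contradicting (c). This proves the claim.

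Both sides of~\eqref{eq:Pk} are additive over $\ell_1$-sums. Hence the $\ell_1$-sum of the members of $\mathcal X$ satisfies~\eqref{eq:Pk}. It cannot contain $\ell_\infty^k$, since the vectors $Ue_1,\dots,Ue_k$ would violate that inequality. By (F5) it has finite cotype, which gives (d).
\end{proof}

\section{Analytical examples}\label{sec:ex}

\begin{example}[Averaging and selection do not suffice]\label{ex:affine}
In $\ell_1^d$, let $\nu$ be uniform on $\{\pm\sigma e_1,\dots,\pm\sigma e_d\}$. With $K\le\sqrt d$ observations, the noises have distinct supports with probability at least $1/2$. On that event every affine combination $\sum_ia_iZ_i$ has error $\sigma\sum_i|a_i|\ge\sigma$, even if the coefficients depend on the data. This covers the sample mean, the medoid of means, and the Euclidean geometric median of means.

For $K\ge d$, each coordinate of the average noise has variance $\sigma^2/(dK)$ and kurtosis at most $4$. By H\"older's inequality, the sample mean then has expected error at least $\frac12\sigma\sqrt{d/K}$.
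\end{example}

\begin{example}[Symmetry cannot be dropped]
Estimating the mean of a random basis vector in $\ell_1^d$ is the same as learning a distribution on $d$ points. This needs $\Omega(d/\rho^2)$ samples~\cite{HJW}. Theorems~\ref{thm:every} and~\ref{thm:cotype} therefore fail for asymmetric noise, even when it is bounded.

Theorem~\ref{thm:char} fails as well. Nuclear norms have cotype $2$ with an absolute constant~\cite{TJ}, yet for mean-zero noise their oracle complexity grows linearly in $\min\{m,n\}$ once $\max\{m,n\}$ is large~\cite[Theorem 3.1]{ZL}.
\end{example}

\begin{example}[The factor $\kappa^2$ is attained]
For $X=\ell_\infty^d$ we have $\kappa^2\le C\log d$. Indeed, the projection in~\eqref{eq:kappa} is self-adjoint, so its norm can be computed on $\ell_\infty^d$-valued maps. There, each coordinate of $WG$ is Gaussian with variance at most $\E|\psi(G)|_\infty^2$.

On the other hand, the vectors $\xi$ of Lemma~\ref{lem:lower} with $a=3\rho$ show that a $\rho$-accurate estimator needs $c\sigma^2\rho^{-2}\log d$ observations, for $d\ge4$ and $\rho\le\sigma/6$. So the first term in Theorem~\ref{thm:every} is sharp for this norm.
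\end{example}

\section{Conclusion}\label{sec:concl}

Symmetry of the gradient noise compensates for the geometry of the norm as well as for heavy tails. In every norm it yields the $\varepsilon^{-4}$ rate with a polylogarithmic dimension factor, plus a term of lower order in $1/\varepsilon$. It yields a fully dimension-free guarantee exactly when the gradient norms have uniformly finite cotype.

Three questions remain open. We do not know whether the additive term $d\log^2d$ in Theorem~\ref{thm:every} can be made polylogarithmic. The worst-case factor in its first term lies between $\log d$ and $\log^2d$. Finally, the exponent $k$ in Theorem~\ref{thm:char} depends on the cotype constant, and we do not know whether it can always be reduced to $2$ at the cost of a constant factor.

\appendix
\section{Classical results used in the proofs}

\begin{description}
\item[(F1)] (John; see~\cite{Pisier89}.) For every norm on $\R^d$ there is $\Sigma\succ0$ with $\|x\|\le|x|_\Sigma\le\sqrt d\,\|x\|$ for all $x$.

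\item[(F2)] (Pisier~\cite[Chapter 2]{Pisier89}.) For every $d$-dimensional normed space $Y$, the projection onto the first Gaussian chaos has norm at most $C\log d$ on $Y$-valued $L_2$. We use this with $Y=X^*$.

\item[(F3)] (Maurey and Pisier~\cite[Theorem 2.2]{Pisier86}.) Let $h:\R^N\to\R^d$ be Lipschitz with Jacobian $\mathcal J$, let $\varphi:\R^d\to\R$ be convex, and let $\gamma,\gamma'$ be independent standard Gaussian vectors. Then
\[
\E\varphi\big(h(\gamma)-\E h(\gamma)\big)\le\E\varphi\big(\tfrac\pi2\mathcal J(\gamma)\gamma'\big).
\]

\item[(F4)] (Golden--Thompson; Lieb and Tropp~\cite[Corollary 3.3 and Lemma 5.8]{Tropp}.) For symmetric matrices, $\tr e^{P+Q}\le\tr(e^Pe^Q)$. If $P$ is fixed and symmetric, $Q$ is random with $0\preceq Q\preceq I$, and $\lambda\in\R$, then
\[
\E\tr e^{P+\lambda Q}\le\tr e^{P+(e^\lambda-1)\E Q}.
\]

\item[(F5)] (Maurey and Pisier~\cite{MP}.) A Banach space with no finite cotype contains, for every $m$ and every $\lambda>1$, a subspace that is $\lambda$-isomorphic to $\ell_\infty^m$.
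\end{description}

\end{document}
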